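# An exact criterion on vanishing inertial tolerances for strong convergence of the contraction-proximal point algorithm with errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contraction-proximal point algorithm with inertial terms and errors for a maximal monotone operator having a zero in a real Hilbert space. The anchoring weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The inertial parameters satisfy $0\le\beta_n\le\theta<1$ and $\beta_n\|x_n-x_{n-1}\|\le\epsilon_n$. Strong convergence is known when $\epsilon_n=o(\alpha_n)$. For each $t\in(0,1]$ we give an explicit condition on $\{\epsilon_n\}$ that yields strong convergence for all $\theta<t$, with step sizes bounded away from zero and errors that are summable or $o(\alpha_n)$. If $\epsilon_n\to0$, the condition is also necessary for this guarantee to hold for all such spaces, operators, step sizes and errors. When $0.5436\ldots<\theta<1$, it says that $\sum_{n\in I}\min\{\epsilon_n,\epsilon_{n+1}\}^2$ tends to zero along remote intervals $I$ with $\sum_{n\in I}\alpha_n\le1$. For smaller $\theta$, it is determined by the eigenvalues of explicit tridiagonal matrices.

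*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15.

*Key words and phrases.* Proximal point algorithm; inertial terms; on-line rule; errors; strong convergence; Hilbert spaces.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A:H\to2^H$ is a maximal monotone operator, with resolvents $J^A_\gamma=(I+\gamma A)^{-1}$, $\gamma>0$. The problem is to find $x\in H$ with
$$0\in A(x).\tag{1.1}$$
If a solution exists and $\inf\gamma_n>0$, the proximal point iterates $x_{n+1}=J^A_{\gamma_n}x_n$ converge weakly [9]. Strong convergence can fail [6].

Kamimura and Takahashi [7] and Xu [13] obtained strong convergence by anchoring the iteration at a point $u$, with weights $\alpha_n\to0$ such that $\sum\alpha_n=\infty$. Their scheme is called the contraction-proximal point algorithm. Boikanyo and Moroşanu [4] allowed errors that are either summable or $o(\alpha_n)$. A recent relaxed and preconditioned inexact version is studied in [14].

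Alvarez and Attouch [1] applied the resolvent at the extrapolated point $x_n+\beta_n(x_n-x_{n-1})$, with $0\le\beta_n\le\theta<1$. They proved weak convergence when $\sum\beta_n\|x_n-x_{n-1}\|^2<\infty$, and also when $\{\beta_n\}$ is nondecreasing and $\theta<1/3$. Attouch and Cabot [2] treated more general variable parameters. Mu and Peng [8] showed that larger inertia can be used at every other step. An anchored projection method with inertia below $1/3$ is given in [11].

Shehu [10] combined anchoring, inertia and errors in the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J^A_{\gamma_n}\big(x_n+\beta_n(x_n-x_{n-1})\big)+e_n,\tag{1.2}$$
subject to the on-line rule
$$0\le\beta_n\le\theta<1,\qquad \beta_n\|x_n-x_{n-1}\|\le\epsilon_n.\tag{1.3}$$
Theorem 4.1 of [10] gives strong convergence to the solution nearest to $u$, provided that $\inf\gamma_n>0$, the errors are as in [4], and $\epsilon_n=o(\alpha_n)$. Rules of this type are common in strongly convergent inertial methods; see, for example, [12]. They make the inertial term as small as an admissible error.

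This paper determines which vanishing tolerances $\{\epsilon_n\}$ are in fact allowed in (1.3). For each $t\in(0,1]$ we introduce a condition $(\mathrm C_t)$ on $\{\epsilon_n\}$. Under the assumptions of Section 3, we prove the following.

* Condition $(\mathrm C_t)$ implies strong convergence for every $\theta<t$ (Theorem 4.1). The tolerances need not tend to zero here. For instance, $\min\{\epsilon_n,\epsilon_{n+1}\}=o(\sqrt{\alpha_n})$ suffices for every $\theta<1$.
* If $\epsilon_n\to0$ and $(\mathrm C_t)$ fails, then this conclusion fails for some $\theta<t$ (Theorem 4.2). The counterexample uses an infinite-dimensional space, suitable steps $\gamma_n\ge1$ and summable errors.
* Hence, for $\epsilon_n\to0$ and each fixed $\theta\in(0,1)$ outside a countable subset of $[1/3,\,0.5436\ldots]$, condition $(\mathrm C_\theta)$ is necessary and sufficient for guaranteed convergence (Corollary 4.3).

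The criterion involves both squares and first powers of the tolerances, and Example 4.4 shows that both are needed. To our knowledge, no necessary and sufficient condition for the rule (1.3) has been published.

Some of the tools come from earlier work. The use of squared inertial terms goes back to [1]. The weights $1+s_{n+1}$ below are a finite-horizon form of those in [2]. The counterexample is built from motions in planes, as are the known worst cases of the proximal point algorithm [5].

## 2. Preliminaries

We use the following standard facts [3]. Resolvents are single-valued, everywhere defined and nonexpansive. The set $A^{-1}(0)$ is closed and convex. The graph $\operatorname{Gr}A$ is sequentially closed in the weak × strong topology. Every monotone operator has a maximal monotone extension.

Fix $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. A *block* is a finite interval $I$ of positive integers with $\sum_{n\in I}\alpha_n\le1$. For a sequence $c_n\in[0,\infty]$, put
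$$[c_n]:=\lim_{m\to\infty}\ \sup\Big\{\sum_{n\in I}c_n:\ I\text{ is a block},\ \min I\ge m\Big\}.$$
We call $\{c_n\}$ *negligible* if $[c_n]=0$.

**Lemma 2.1.** (i) *Summable sequences and $o(\alpha_n)$ sequences are negligible. Negligible sequences tend to zero. Negligibility is preserved by sums, positive multiples, domination and shifts of the index.*

(ii) *For $n\le N$, let $\omega_n=\prod_{j=n}^{N-1}(1+\alpha_j/2)^{-1}$. Then $\sum_{n=m}^{N-1}\omega_n\alpha_n\le2$. If $\{c_n\}$ is negligible, then $\sup_{N>m}\sum_{n=m}^{N-1}\omega_nc_n\to0$ as $m\to\infty$.*

*Proof.* Singletons are blocks, and a block shifted by $j$ is covered by the original block and $|j|$ singletons. Part (i) follows from this and the definition.

The first claim in (ii) follows from $\omega_n\alpha_n=2(\omega_{n+1}-\omega_n)$. For the second, let $\alpha_j\le1/2$ for $j\ge m$. Cut $[m,N-1]$, from the right, into blocks $I_0,I_1,\dots$, each of which except the last has $\alpha$-sum at least $1/2$. Since $1+\alpha_j/2\ge \exp(\alpha_j/3)$, we have $\omega_n\le \exp(-l/6)$ on $I_l$. So the sum is at most $7\max_l\sum_{n\in I_l}c_n$. □

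**Lemma 2.2.** *Let $z=P_{A^{-1}(0)}u$ and $R,\eta>0$. There is $C_\eta$ such that*
$$\langle u-z,v-z\rangle\le\eta+C_\eta\|a\|^2\quad\text{whenever }a\in A(v),\ \|v-z\|\le R.$$

*Proof.* Otherwise there are $a_l\in A(v_l)$ with $\|v_l-z\|\le R$ and $\langle u-z,v_l-z\rangle>\eta+l\|a_l\|^2$. Then $a_l\to0$. A weak cluster point $p$ of $\{v_l\}$ lies in $A^{-1}(0)$ and satisfies $\langle u-z,p-z\rangle\ge\eta$. This contradicts the definition of $z$. □

**Lemma 2.3.** *Let $\{v_n\}$ and $\{b_n\}$ lie in a Hilbert space $H_0$, with $\langle b_n,v_n\rangle=0$ and $\langle b_n,v_m\rangle\le0$ for all $m>n$. Then there are a maximal monotone operator $A$ on $H_0\oplus\ell_2$ with $0\in A(0)$, and numbers $\gamma_n\ge1$, such that*
$$\sum_n\|J^A_{\gamma_n}(v_n+b_n)-v_n\|<\infty.$$

*Proof.* Let $\{h_j\}_{j\ge1}$ be the unit vectors of $\ell_2$, and put
$$v_n'=v_n+4^{-n}\sum_{j<n}h_j,\qquad b_n'=b_n-4^{-n}h_n.$$
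Then $\langle b'_n,v'_n\rangle=0$, and $\langle b_n',v_m'\rangle<0$ for $m>n$. We can therefore choose $\gamma_m\ge1$, one after another, so large that
$$\gamma_m^{-1}\langle b_m',v_n'\rangle+\gamma_n^{-1}\langle b_n',v_m'\rangle\le0\qquad(n<m).$$
These inequalities say that the pairs $(v_n',b_n'/\gamma_n)$, together with $(0,0)$, form a monotone set. Let $A$ be a maximal monotone extension. Then $J^A_{\gamma_n}(v_n'+b_n')=v_n'$. By nonexpansiveness, the $n$th term of the series is at most $(2\sqrt n+1)4^{-n}$. □

For positive numbers $c_1,\dots,c_l$, define
$$\Lambda(c_1,\dots,c_l):=\max\Big\{2\sum_{i=1}^lc_ir_{i-1}r_i:\ \sum_{i=0}^lr_i^2=1\Big\},$$
with $\Lambda=0$ for the empty list. This is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $c_i$. By the Perron–Frobenius theorem, it has an eigenvector with positive entries. It is continuous and strictly increasing in each $c_i$, and it does not decrease when the list is extended at either end. Moreover,
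$$\frac{2l}{l+1}\min_i c_i\le\Lambda(c_1,\dots,c_l)\le2\max_ic_i.\tag{2.1}$$

## 3. Proposed method

We keep the iteration of [10] and weaken the hypotheses on its parameters.

**Assumption 3.1.** The operator $A:H\to2^H$ is maximal monotone and has a zero.

**Assumption 3.2.**

(a) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(b) $\gamma_n>0$ and $\alpha_n/\gamma_n^2\to0$.

(c) $\{\|e_n\|\}$ is negligible.

Part (b) holds if $\inf\gamma_n>0$. Part (c) holds if the errors are summable or $o(\alpha_n)$.

**Algorithm 3.3.**

(S.0) Fix $u,x_0,x_1\in H$, a bound $\theta\in[0,1)$ and tolerances $\epsilon_n\in[0,\infty]$. Start with $n=1$.

(S.1) Pick any $\beta_n\in[0,\theta]$ with $\beta_n\|x_n-x_{n-1}\|\le\epsilon_n$.

(S.2) Set
$$y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)J^A_{\gamma_n}y_n+e_n.\tag{3.1}$$
Increase $n$ by one and return to (S.1).

We now state the condition on the tolerances. Write $\sigma_i=\sigma_i(t)=t+t^2+\dots+t^i$. For integers $F\ge1$ and $k\ge0$, define
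$$\lambda_{F,k}(t):=\begin{cases}\Lambda(\sigma_1,\dots,\sigma_F),&k=0,\\ \Lambda(\sigma_{k+2},\dots,\sigma_{k+F}),&k\ge1,\end{cases}$$
and
$$\nu^{F,k}_n:=\min\big\{\epsilon_n^2,\dots,\epsilon_{n+F-1}^2,\ \epsilon_{n+F},\dots,\epsilon_{n+F+k-1}\big\}.$$
This minimum is taken over $F$ squares followed by $k$ first powers.

**Definition 3.4.** Let $t\in(0,1]$. The pair $(F,k)$ is *$t$-unstable* if $\lambda_{F,k}(t)>1$. The tolerances satisfy *condition* $(\mathrm C_t)$ if $\{\nu_n^{F,k}\}$ is negligible for every $t$-unstable pair.

**Remark 3.5.** (a) If $F'\le F$ and $k'\le k$, then $\nu_n^{F,k}\le\nu^{F',k'}_{n+F-F'}$. So it suffices to check the unstable pairs that are minimal in the coordinatewise order. There are finitely many of these, since among minimal pairs $k$ strictly decreases as $F$ increases.

(b) No pair with $F=1$ is unstable, because $\lambda_{1,0}(t)=t$ and $\lambda_{1,k}=0$ for $k\ge1$. For $F\ge2$, let $t_{F,k}$ be the unique positive solution of $\lambda_{F,k}(t)=1$. Then $(F,k)$ is $t$-unstable exactly when $t>t_{F,k}$. We also put $t_{1,0}=1$.

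Let $t_*=0.5436\ldots$ be the real root of $t^3+t^2+t=1$. We have
$$\lambda_{2,0}^2-1=\sigma_1^2+\sigma_2^2-1=(1+t)(\sigma_3-1),\qquad\lambda_{2,k}=\sigma_{k+2}\quad(k\ge1).$$
Hence $t_{2,0}=t_{2,1}=t_*$. Monotonicity of $\Lambda$ and (2.1) give $1/3<t_{F,k}\le t_*$ for all $F\ge2$.

(c) If $t>1/3$, then $\sigma_i(t)$ exceeds a fixed number greater than $1/2$ for all large $i$. By (2.1), $t_{F,k}\to1/3$ as $F\to\infty$, uniformly in $k$. For fixed $F$, the numbers $t_{F,k}$ decrease in $k\ge1$. The closure $\mathcal E$ of $\{t_{F,k}:F\ge2,\ k\ge0\}$ is therefore a countable subset of $[1/3,t_*]$.

(d) In three ranges, $(\mathrm C_t)$ takes the following form.

| Range of $t$ | Sequences required to be negligible |
|---|---|
| $0<t\le1/3$ | none |
| $1/2<t\le t_*$ | $\nu_n^{3,0}$ and $\nu_n^{2,k}$, where $k$ is least with $\sigma_{k+2}(t)>1$ |
| $t_*<t\le1$ | $\min\{\epsilon_n,\epsilon_{n+1}\}^2$ |

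The middle row uses $\lambda_{3,0}^2\ge\sigma_2^2+\sigma_3^2>1$ for $t>1/2$.

## 4. Convergence analysis

We first prove that the condition is sufficient.

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold, that $0\le\theta<t\le1$, and that $\{\epsilon_n\}$ satisfies $(\mathrm C_t)$. Then every sequence generated by Algorithm 3.3 converges strongly to $z=P_{A^{-1}(0)}u$.*

*Proof.* After a translation we may assume that $z=0$. Put $w=1/(1-\theta)$.

**Step 1: two sets of indices.** For each $n$ and each minimal $t$-unstable pair $(F,k)$, select an index $j\in[n,n+F+k)$ at which the minimum defining $\nu_n^{F,k}$ is attained. Put $j$ into a set $W$ if $j<n+F$, and into a set $Z$ otherwise. The two sets may overlap.

The sequences $\epsilon_j^2\mathbf 1_W(j)$ and $\epsilon_j\mathbf 1_Z(j)$, understood to be zero off $W$ and $Z$ respectively, are dominated by a finite sum of shifts of negligible sequences. So both are negligible. Furthermore, for all $j>F\ge1$ and $k\ge0$,
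$$[j-F,j)\cap W=\emptyset\ \text{ and }\ [j,j+k)\cap Z=\emptyset\quad\Longrightarrow\quad\lambda_{F,k}(t)\le1.\tag{4.1}$$
Indeed, an unstable pair $(F,k)$ dominates a minimal one $(F',k')$. The index selected for $(F',k')$ and $n=j-F'$ would then lie in one of these two intersections.

For $n\in Z$, replace $\beta_n$ by $0$ and change $e_n$ so that $x_{n+1}$ stays the same. By nonexpansiveness, $e_n$ changes by at most $\epsilon_n$ in norm, so Assumption 3.2(c) still holds. We may thus assume that $\beta_n=0$ on $Z$.

**Step 2: a quadratic inequality.** Fix $1\le m<N$ and define
$$s_N=0,\qquad s_n=\beta_n(1+s_{n+1})\quad(m\le n<N).$$
Then $1\le1+s_n\le w$. We claim that there are $\kappa\in(0,1)$ and $C_0$, depending only on $\theta$ and $t$, such that all $\xi_m,\dots,\xi_N\ge0$ satisfy
$$2\sum_{n=m}^{N-1}s_n\xi_n\xi_{n+1}\le\kappa\sum_{n=m}^N\xi_n^2+C_0\sum_{n\in W\cap[m,N)}\beta_n^2\xi_n^2.\tag{4.2}$$

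Let $q=\theta/t$. Choose $\mu>0$ with $\kappa_0:=q(1+\mu w)<1$, and put $\delta_0=(1-\kappa_0)/4$. Call $j\in W\cap[m,N)$ *heavy* if $\beta_j>\mu$. If $n\in W$, then
$$2s_n\xi_n\xi_{n+1}\le\delta_0\xi_{n+1}^2+\delta_0^{-1}w^2\beta_n^2\xi_n^2.$$
If $n+1$ is heavy, then
$$2s_n\xi_n\xi_{n+1}\le\delta_0\xi_n^2+\delta_0^{-1}\mu^{-2}w^2\beta_{n+1}^2\xi_{n+1}^2.$$

Group the remaining terms according to the maximal intervals $[j-F,j)$ of $[m,N)\setminus W$. Each group involves only $\xi_{j-F},\dots,\xi_j$, and different groups involve disjoint sets of variables. There are two cases.

*Case 1: $j$ is not heavy.* Then $s_j\le\mu w$; this includes $j=N$. For $1\le i\le F$,
$$s_{j-i}\le\sigma_i(\theta)+\theta^is_j\le\kappa_0\sigma_i(t).$$
Also, $\lambda_{F,0}(t)\le1$ by (4.1).

*Case 2: $j$ is heavy.* Then $j\notin Z$, and only the terms with $n=j-i$, $2\le i\le F$, remain. Let $j+k$ be the first index after $j$ in $Z\cup\{N\}$. Then $s_{j+k}=0$, so
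$$s_{j-i}\le\sigma_{k+i}(\theta)\le\kappa_0\sigma_{k+i}(t).$$
Also, $\lambda_{F,k}(t)\le1$ by (4.1).

In either case the group contributes at most $\kappa_0(\xi_{j-F}^2+\dots+\xi_j^2)$. This proves (4.2) with $\kappa=\kappa_0+2\delta_0$.

**Step 3: an energy estimate.** Write
$$d_n=x_n-x_{n-1},\qquad r_n=\|d_n\|,\qquad v_n=J^A_{\gamma_n}y_n,\qquad b_n=y_n-v_n,$$
$$f_n=x_{n+1}-v_n=\alpha_n(u-v_n)+e_n.$$
Then $b_n/\gamma_n\in A(v_n)$, so $\langle b_n,v_n\rangle\ge0$. Also $d_{n+1}-\beta_nd_n=f_n-b_n$. It follows that
$$\begin{aligned}\langle d_{n+1}-\beta_nd_n,x_{n+1}\rangle&=\langle f_n-b_n,v_n+f_n\rangle\\&\le\langle f_n,v_n\rangle+\langle f_n-b_n,f_n\rangle\\&\le\alpha_n\langle u,v_n\rangle-\alpha_n\|v_n\|^2+\|e_n\|\|v_n\|+\|f_n\|(r_n+r_{n+1}).\end{aligned}\tag{4.3}$$
Put $w_n=1+s_{n+1}$ and $Q_n=\|x_n\|^2+2s_n\langle d_n,x_n\rangle$. Since $w_n\beta_n=s_n$, expansion gives
$$2w_n\langle d_{n+1}-\beta_nd_n,x_{n+1}\rangle=Q_{n+1}-Q_n+r_{n+1}^2-2s_n\langle d_n,d_{n+1}\rangle.\tag{4.4}$$

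Define
$$\delta=\frac{1-\kappa}4,\qquad g_n=\alpha_n^2+\|e_n\|+\epsilon_n^2\mathbf 1_W(n),\qquad R_N=\max\{1,\|u\|,\|x_0\|,\dots,\|x_N\|\}.$$
The sequence $\{g_n\}$ is negligible. From now on, $m$ is so large that $g_n\le1$ and $w^2\alpha_n\le\delta$ for $n\ge m$. The letter $C$ denotes constants that depend only on $\theta$ and $t$. For $m\le n<N$ we have
$$\|v_n\|\le\|y_n\|\le3R_N,\qquad\|f_n\|^2\le32R_N^2g_n.$$
We also use the inequalities
$$2w\|f_n\|(r_n+r_{n+1})\le\tfrac\delta2(r_n^2+r_{n+1}^2)+4\delta^{-1}w^2\|f_n\|^2$$
and
$$Q_{n+1}\le2\|x_{n+1}\|^2+w^2r_{n+1}^2\le4\|v_n\|^2+4\|f_n\|^2+w^2r_{n+1}^2.$$
Combining these with (4.3) and (4.4), we obtain
$$\begin{aligned}\Big(1+\frac{\alpha_n}2\Big)Q_{n+1}-Q_n\le{}&2s_nr_nr_{n+1}-r_{n+1}^2+\delta(r_n^2+r_{n+1}^2)\\&+2w_n\alpha_n\langle u,v_n\rangle+CR_N^2g_n.\end{aligned}\tag{4.5}$$

Multiply (4.5) by the weight $\omega_n$ of Lemma 2.1, and sum over $m\le n<N$. The left side telescopes to $\|x_N\|^2-\omega_mQ_m$. With $\xi_n=\sqrt{\omega_n}\,r_n$, we have
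$$\omega_nr_nr_{n+1}\le\xi_n\xi_{n+1},\qquad(1-\delta)\xi_{n+1}^2\le\omega_nr_{n+1}^2\le\xi_{n+1}^2,\qquad\beta_n^2\xi_n^2\le\omega_n\epsilon_n^2.$$
We apply (4.2) and use $\kappa-1+3\delta=-\delta$. This gives
$$\|x_N\|^2+\delta\sum_{n=m}^N\omega_nr_n^2\le\omega_mK_m+2\sum_{n=m}^{N-1}\omega_nw_n\alpha_n\langle u,v_n\rangle+CR_N^2G_m,\tag{4.6}$$
where
$$K_m=\|x_m\|^2+2wr_m\|x_m\|+r_m^2,\qquad G_m=\sup_{N>m}\sum_{n=m}^{N-1}\omega_ng_n.$$
Neither $K_m$ nor $G_m$ depends on $N$, and $G_m\to0$ by Lemma 2.1.

**Step 4: boundedness.** Fix $m$ with $CG_m\le1/2$. By (4.6) and Lemma 2.1,
$$\|x_N\|^2\le K_m+12w\|u\|R_N+\tfrac12R_N^2\qquad(N>m).$$
If $\{x_n\}$ were unbounded, we would have $\|x_N\|=R_N\to\infty$ along a subsequence. That contradicts this inequality. Hence $R:=\sup_NR_N<\infty$.

**Step 5: convergence.** Let $\eta>0$. Lemma 2.2 gives $\langle u,v_n\rangle\le\eta+C_\eta\gamma_n^{-2}\|b_n\|^2$. Since $\|b_n\|\le r_n+r_{n+1}+\|f_n\|$, we have
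$$\sum_{n=m}^{N-1}\omega_n\|b_n\|^2\le6\sum_{n=m}^N\omega_nr_n^2+96R^2G_m.$$
By Assumption 3.2(b), all sufficiently large $m$ satisfy $12wC_\eta\sup_{n\ge m}\alpha_n\gamma_n^{-2}\le\delta$. For such $m$, (4.6) yields
$$\|x_N\|^2\le\omega_mK_m+4w\eta+(C+16)R^2G_m.$$
For fixed $m$, we have $\omega_m\to0$ as $N\to\infty$, because $\sum\alpha_n=\infty$. Letting first $N\to\infty$, then $m\to\infty$, and then $\eta\to0$, we conclude that $x_N\to0$. □

The next theorem is the converse.

**Theorem 4.2.** *Let Assumption 3.2(a) hold, let $t\in(0,1]$, and let $(F,k)$ be $t$-unstable. Suppose that there is $c>0$ such that*
$$\big[\min\{\nu_n^{F,k},\eta\}\big]>c\quad\text{for every }\eta>0.\tag{4.7}$$
*This holds, in particular, if $\{\nu_n^{F,k}\}$ tends to zero and is not negligible. Then there exist*

* *a bound $\theta<t$,*
* *a maximal monotone operator $A$ on a separable Hilbert space, with $0\in A(0)$, and*
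* *steps $\gamma_n\ge1$ and errors with $\sum\|e_n\|<\infty$,*

*for which some sequence generated by Algorithm 3.3 with $u=0$ does not converge strongly to $P_{A^{-1}(0)}u=0$.*

*Proof.* We construct the iterates first and the operator last. Choose $\theta\in(t_{F,k},t)$ so close to $t_{F,k}$ that
$$1<\lambda:=\lambda_{F,k}(\theta)<1+\theta.$$
Put $L=F+k$. Let $M=F+1$ if $k=0$, and $M=F$ if $k\ge1$. Set $s_0=s_{L+1}=0$ and $s_i=\sigma_{L+1-i}(\theta)$ for $1\le i\le L$. Then $\lambda=\Lambda(s_1,\dots,s_{M-1})$.

Let $(r_1,\dots,r_M)$ be the corresponding positive unit eigenvector, and put $r_i=0$ for all other $i$. Set $\beta^0=0$ and $\beta^i=\theta$ for $1\le i\le L$. Then $s_i=\beta^i(1+s_{i+1})$, and
$$2\sum_is_ir_ir_{i+1}-\sum_ir_i^2=\lambda-1,\qquad r_{i+1}>\beta^ir_i\quad(0\le i\le M-2).\tag{4.8}$$
For $i\ge1$, the last inequality follows from $\lambda r_{i+1}\ge s_ir_i\ge\theta(1+\theta)r_i$.

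**Step 1: a planar motion that increases the norm.** Let $p,q$ be orthonormal vectors and write $p(\psi)=p\cos\psi+q\sin\psi$. Let $\rho,\tau>0$ and $\alpha^0,\dots,\alpha^L\in(0,1)$ be given, and put
$$a=\sum_i\alpha^i,\qquad\psi_0=0,\qquad\psi_i=\tau(r_1+\dots+r_i).$$
Start from $x^0=\rho p$. For $i=0,\dots,L$, let $v^i$ be the orthogonal projection of
$$y^i=x^i+\beta^i(x^i-x^{i-1})$$
onto the line $\mathbb Rp(\psi_{i+1})$, and put
$$b^i=y^i-v^i,\qquad x^{i+1}=(1-\alpha^i)v^i.$$
Here and below, terms multiplied by $\beta^0=0$ are omitted. We call these $L+1$ steps a *cycle*.

We have $x^i=\rho_ip(\psi_i)$, where $\rho_0=\rho$ and
$$\rho_{i+1}=(1-\alpha^i)\big[(1+\beta^i)\rho_i\cos(\tau r_{i+1})-\beta^i\rho_{i-1}\cos(\tau(r_i+r_{i+1}))\big].$$
Suppose that $a\le\tau^2\le1$. The constants implied below depend only on $\theta$, $F$ and $k$. By induction, $\rho_i=\rho(1+O(\tau^2))$. Expanding the cosines therefore gives
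$$\rho_{i+1}-\rho_i-\beta^i(\rho_i-\rho_{i-1})=\frac{\rho\tau^2}2\big(\beta^ir_i^2+2\beta^ir_ir_{i+1}-r_{i+1}^2\big)+O\big(\rho(\tau^4+a)\big).$$
Multiply by $1+s_{i+1}$ and sum over $0\le i\le L$. By (4.8),
$$\rho_{L+1}-\rho=\tfrac12(\lambda-1)\rho\tau^2+O\big(\rho(\tau^4+a)\big).$$
Moreover, $b^i=\mu_i\,p(\psi_{i+1}+\pi/2)$, where
$$\begin{aligned}\mu_i&=-(1+\beta^i)\rho_i\sin(\tau r_{i+1})+\beta^i\rho_{i-1}\sin(\tau(r_i+r_{i+1}))\\&=\rho\tau(\beta^ir_i-r_{i+1})+O(\rho\tau^3).\end{aligned}$$

Put $g=(\lambda-1)/4$. It follows that there are $\delta\in(0,1)$ and $C\ge1$ such that, whenever $\tau^2\le\delta$ and $a\le\delta\tau^2$, the following statements hold.

(i) All $\rho_i$ are positive, all $\psi_i$ lie in $[0,\pi/2]$, and $\rho_{L+1}\ge\rho+g\rho\tau^2$.

(ii) $\|x^i-x^{i-1}\|\le C\rho\tau$ for $1\le i\le F$, and $\|x^i-x^{i-1}\|\le C\rho\tau^2$ for $F<i\le L$.

(iii) $\langle b^i,p(\psi_j)\rangle\le0$ for $i+1\le j\le L+1$.

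The second bound in (ii) holds because $\psi_i=\psi_{i-1}$ in that range. For (iii), the inner product equals $\mu_i\sin(\psi_j-\psi_{i+1})$. If $i+1<M$, then $\mu_i<0$ by (4.8). If $i+1\ge M$, then $\psi_j=\psi_{i+1}$.

**Step 2: placing the cycles.** Write $\nu_n=\nu_n^{F,k}$ and $\eta_j=2^{-j}$. By (4.7), there are blocks $I_j$ such that
$$\sum_{n\in I_j}\nu_n'\ge c,\qquad\text{where }\nu_n':=\min\{\nu_n,\eta_j\}\text{ for }n\in I_j.$$
We take these blocks so far out that the intervals $I_j^*=[\min I_j-2,\ \max I_j+L]$ are disjoint intervals of positive integers, with $\alpha_n\le1/2$ on $I_j^*$ and $\sum_{n\in I_j^*}\alpha_n\le2$.

A cycle *at $n$* will occupy steps $n-1,\dots,n+L-1$, so that $x^i=x_{n-1+i}$ and $\alpha^i=\alpha_{n-1+i}$. Let $a_n=\alpha_{n-1}+\dots+\alpha_{n+L-1}$ and $c_1=c/(4(L+1))$.

Some residue class modulo $L+1$ in $I_j$ has $\nu'$-sum at least $4c_1$. The cycles at its members do not overlap, so the numbers $a_n$ in this class sum to at most $2$. Discard the members with $\nu_n'<c_1a_n$. We are left with a set $N_j\subset I_j$ such that
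$$\sum_{n\in N_j}\nu_n'\ge2c_1,\qquad a_n\le\nu_n'/c_1\quad(n\in N_j).\tag{4.9}$$
Put $\delta_1=\min\{\delta,C^{-2}\}$. Fix $\rho_*\in(0,1]$ with
$$\rho_*\le c_1\delta\delta_1,\qquad3\rho_*<2g\delta_1c_1.$$

**Step 3: the iterates.** Let $H_0$ have an orthonormal basis $q_0,q_1,\dots$, and set $x_0=x_1=q_0$. Define the sequence by the following rules.

* If $n\in N_j$ and $\rho:=\|x_{n-1}\|\le\rho_*$, run a cycle at $n$. Use $p=x_{n-1}/\rho$, take for $q$ a basis vector not used before, and set $\tau^2=\delta_1\nu_n'/\rho$.
* At every step $n$ outside these cycles, put $\beta_n=0$, $v_n=y_n=x_n$, $b_n=0$ and $x_{n+1}=(1-\alpha_n)x_n$.
* At step $n=\min I_j-2$, also add the vector $60\eta_jx_n/\|x_n\|$ to $x_{n+1}$.

We check by induction that Step 1 applies to every cycle. Each completed cycle increases the norm. The other steps in $I_j^*$ together multiply it by at least $\exp(-4)>1/60$. So a cycle at $n\in N_j$ starts with $\rho\ge\eta_j\ge\nu_n'$, which gives $\tau^2\le\delta$. By (4.9),
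$$a_n\le\frac{\rho\tau^2}{c_1\delta_1}\le\delta\tau^2.$$
Thus (i)–(iii) hold. We also have $(C\rho\tau)^2\le\nu_n$ and $C\rho\tau^2\le\nu_n$. By (ii) and the definition of $\nu_n$, it follows that $\|x_l-x_{l-1}\|\le\epsilon_l$ for $n\le l<n+L$. These are the only steps with nonzero inertia, so (S.1) is always satisfied.

Suppose that $\|x_n\|\le\rho_*$ throughout $I_j^*$. Then a cycle is run at every $n\in N_j$, and it increases the norm by at least $g\delta_1\nu_n'$. The other steps decrease the norm by at most $2\rho_*$ in total. The last iterate in $I_j^*$ then has norm at least
$$2g\delta_1c_1-2\rho_*>\rho_*,$$
a contradiction. Hence $\limsup_n\|x_n\|\ge\rho_*$.

**Step 4: the operator.** By construction, $y_n=v_n+b_n$ and $\langle b_n,v_n\rangle=0$. We claim that $\langle b_n,v_m\rangle\le0$ for $m>n$.

If step $n$ lies outside all cycles, then $b_n=0$. If steps $n$ and $m$ lie in the same cycle, the claim follows from (i) and (iii). Suppose that step $m$ comes after the cycle containing step $n$. Later cycles turn by angles in $[0,\pi/2]$ towards unused basis vectors. So $v_m$ is a nonnegative multiple of the final direction $p(\psi_{L+1})$ of that cycle, plus a vector orthogonal to the plane of that cycle. The claim again follows from (iii).

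Take $A$ and $\{\gamma_n\}$ from Lemma 2.3, and define
$$e_n=x_{n+1}-(1-\alpha_n)J^A_{\gamma_n}y_n.$$
Then (3.1) holds with $u=0$, and
$$\sum_n\|e_n\|\le\sum_n\|v_n-J^A_{\gamma_n}y_n\|+60\sum_j\eta_j<\infty.\qquad□$$

Fix $\{\alpha_n\}$ as in Assumption 3.2(a). We call $\{\epsilon_n\}$ *$\theta$-admissible* if every sequence generated by Algorithm 3.3 converges strongly to $P_{A^{-1}(0)}u$, for all $H$, $A$, $\{\gamma_n\}$ and $\{e_n\}$ satisfying Assumptions 3.1 and 3.2.

**Corollary 4.3.**

(a) *Let $\epsilon_n\to0$ and $t\in(0,1]$. Then $\{\epsilon_n\}$ is $\theta$-admissible for every $\theta<t$ if and only if $(\mathrm C_t)$ holds.*

(b) *Let $\epsilon_n\to0$ and $\theta\in(0,1)\setminus\mathcal E$. Then $\{\epsilon_n\}$ is $\theta$-admissible if and only if $(\mathrm C_\theta)$ holds. For $t_*<\theta<1$, this means that $\min\{\epsilon_n,\epsilon_{n+1}\}^2$ is negligible.*

(c) *Let $\{\epsilon_n\}$ be nonincreasing and $1/3<\theta<1$. Then $\{\epsilon_n\}$ is $\theta$-admissible if and only if $\{\epsilon_n^2\}$ is negligible.*

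(d) *If $\theta<1/3$, every sequence of tolerances is $\theta$-admissible.*

*Proof.* Part (a) combines Theorems 4.1 and 4.2.

For (b), note that a sequence generated with a smaller bound is also generated with the bound $\theta$. So $(\mathrm C_\theta)$ is necessary by (a). Since $\theta\notin\mathcal E$, the unstable pairs for $\theta$ are the same as those for some $t>\theta$. Theorem 4.1 then gives sufficiency.

For (c), negligibility of $\{\epsilon_n^2\}$ implies $(\mathrm C_1)$. Conversely, $(F,0)$ is $\theta$-unstable for large $F$, and $\nu_n^{F,0}=\epsilon_{n+F-1}^2$. If this sequence is not negligible, then (4.7) holds. This is clear when $\epsilon_n\to0$. Otherwise $\inf\epsilon_n>0$, and (4.7) holds because remote blocks can be arbitrarily long.

Part (d) is Theorem 4.1 with $t=1/3$. □

**Example 4.4.** Let $\alpha_n=1/(n+1)$. A sequence of order $n^{-a}$ on a residue class, and zero elsewhere, is negligible exactly when $a>1$. For $b>1/4$, put
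$$\epsilon_n=\begin{cases}n^{-1/4},&n\equiv0,1\pmod4,\\ n^{-b},&n\equiv2,3\pmod4.\end{cases}$$
No value of $b$ gives $\epsilon_n=o(\alpha_n)$, or even $\epsilon_n=o(\sqrt{\alpha_n})$.

* For $1/3<\theta<1/2$, the tolerances are admissible exactly when $b>1/2$. Indeed, the unstable pairs for $t\le1/2$ have $F\ge3$, and for these $\nu_n^{F,k}\asymp n^{-2b}$.
* For $1/2<\theta<t_*$, they are admissible exactly when $b>1$. Indeed, $(2,k)$ is $\theta$-unstable for large $k$, and $\nu_n^{2,k}\asymp n^{-\max\{1/2,b\}}$ for $n\equiv0\pmod 4$. Conversely, every $t_*$-unstable pair has $F+k\ge3$, so $\nu_n^{F,k}=O(n^{-b})$.
* For $t_*<\theta<1$, they are never admissible, by Corollary 4.3(b).

**Remark 4.5.** (a) Theorem 4.1 contains [10, Theorem 4.1], since $\epsilon_n=o(\alpha_n)$ implies $(\mathrm C_1)$. For $\alpha_n=1/(n+1)$, $\epsilon_n=n^{-a}$ and $1/3<\theta<1$, that theorem requires $a>1$. The exact range is $a>1/2$.

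(b) Assumption 3.2(c) cannot be weakened as a condition on the size of the errors. Take $H=\mathbb R$, $A=0$, $u=0$, $\beta_n=0$ and $e_n\ge0$. Then $e_n=x_{n+1}-x_n+\alpha_nx_n$, so $x_n\to0$ forces $\{e_n\}$ to be negligible.

(c) Necessity refers to the guarantee for all data and all choices permitted in (S.1). We do not claim it for a fixed dimension, for constant steps, or for exact iterations. For a fixed $\theta\in\mathcal E$ and $\epsilon_n\to0$, we show that $(\mathrm C_\theta)$ is necessary and that $(\mathrm C_t)$ is sufficient for any $t>\theta$; a gap may remain between these. For tolerances that do not tend to zero, the necessary condition we prove is that (4.7) fails for every unstable pair.

## 5. Application

Theorem 4.1 allows the values $\epsilon_n=0$ and $\epsilon_n=\infty$. It therefore covers inertial parameters that are fixed in advance and reset periodically, with no on-line test. We state this for the minimization of a proper, lower semicontinuous, convex function $f:H\to(-\infty,\infty]$.

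**Corollary 5.1.** *Suppose that $f$ attains its minimum and that Assumption 3.2 holds. Let $L\ge1$ be an integer and let $0\le\theta<t_{L,0}$. Let $\beta_n\in[0,\theta]$ be arbitrary, except that $\beta_n=0$ whenever $L+1$ divides $n$. Given $u,x_0,x_1\in H$, define*
$$\begin{cases}y_n=x_n+\beta_n(x_n-x_{n-1}),\\[2pt] v_n=\operatorname*{argmin}_{v\in H}\Big\{f(v)+\dfrac{\|v-y_n\|^2}{2\gamma_n}\Big\},\\[2pt] x_{n+1}=\alpha_nu+(1-\alpha_n)v_n+e_n.\end{cases}$$
*Then $\{x_n\}$ converges strongly to the projection of $u$ onto the set of minimizers of $f$.*

*Proof.* The operator $A=\partial f$ is maximal monotone, its zeros are the minimizers of $f$, and $v_n=J^A_{\gamma_n}y_n$ (see [3]). Set $\epsilon_n=0$ when $L+1$ divides $n$, and $\epsilon_n=\infty$ otherwise. Take $t=t_{L,0}$.

If $F+k\le L$, then $\lambda_{F,k}(t)\le\lambda_{L,0}(t)=1$. Hence every $t$-unstable pair has $F+k\ge L+1$, and so $\nu_n^{F,k}=0$ for all $n$. Thus $(\mathrm C_t)$ holds and Theorem 4.1 applies. □

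The first thresholds are
$$t_{1,0}=1,\qquad t_{2,0}\approx0.544,\qquad t_{3,0}\approx0.438,\qquad t_{4,0}\approx0.396.$$
The same proof works for every operator satisfying Assumption 3.1. In that larger class, the threshold $t_{L,0}$ cannot be raised for $L\ge2$: we have $\nu_n^{L,0}=\infty$ on a residue class, so Theorem 4.2 applies. We do not claim that the threshold is sharp for subdifferentials.
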